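# Dual Recovery with Millions of Classes: Tight Lower Bounds for Oblivious Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual recovery trains a softmax classifier on $m$ random projections of the features and rebuilds the full classifier from the dual solution. For features of rank $r$, its relative Frobenius error is small once $m$ exceeds a bound that does not involve the number of classes $C$. We show that this independence extends neither to predictions nor to individual classes. Let $C$ and the ambient dimension be large. Suppose that the features lie in the unit ball, that the optimal class vectors have norm at most a large constant times $\log C$, and that $\log C\lesssim r\le C^2$. Then, in the worst case and among oblivious subspace embeddings, $m=\Theta(r\sqrt C)$ is necessary and sufficient for recovery to retain the confident training predictions. Just below this size, recovery can turn a nearly perfect projected classifier into one that gives 99% of the training data the same wrong label. Capping the class norms during training replaces $\sqrt C$ by $\log^2C$. For $r,m\ge9$, we also show that the best relative error of any oblivious dual recovery scheme, in the $\ell_p$ norm across classes, is $\Theta(\min\{1,C^{|1/2-1/p|}\sqrt{r/m}\})$. Both lower bounds use data on which the softmax loss acts as a mechanical lever.

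**Keywords:** extreme classification, random projection, dual recovery, lower bounds

## 1 Introduction

A softmax layer with $C$ classes and $d$ features has $dC$ parameters. Yuan et al. [12] reduce its training cost in two stages. They first train on an $m$-dimensional random projection of the features. They then combine the resulting dual variables with the original features to form a full classifier $\widetilde W$. For fixed features of rank $r$, their Theorem 1 gives, with high probability,

$$\|\widetilde W-W^*\|_F\le\frac{\epsilon}{1-\epsilon}\|W^*\|_F\qquad\text{with } m=O(r\log r/\epsilon^2),\tag{1}$$

where $W^*$ is the optimal full classifier. The appeal of (1) is that $m$ does not depend on $C$. We ask whether its conclusion can be strengthened while keeping this property. Two lines of earlier work bear on the question.

### 1.1 Dual Recovery Methods

Zhang et al. [13] introduced dual random projection and proved (1) for binary classification. Later work treats sparse dual solutions [11], the connection with Hessian sketching [9], and data-dependent embeddings [5]. Dexter et al. [3] bound the error of feature sketching in binary logistic regression. Read as statements about a matrix of class vectors, Euclidean recovery bounds again control only the Frobenius norm. Chen et al. [1] analyze the classification error of a sketched softmax model, with $C$ fixed and no recovery stage.

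### 1.2 Lower Bounds for Sketching

Nelson and Nguyen [6] show that an oblivious subspace embedding needs $\Omega(r/\epsilon^2)$ dimensions when $d$ is large. Lacotte and Pilanci [5] prove Euclidean lower bounds for two specific estimators with oblivious embeddings. Neither bound involves a number of classes.

The closest question to ours was posed by Price, Song and Woodruff [7] for least squares. They show that Gaussian and Hadamard sketches spread their error evenly over the coordinates, although some other sketches do not. This gives an $\ell_\infty$ guarantee and better predictions at little extra cost. One might expect the error in (1) to spread over the classes in the same way.

### 1.3 Challenges

Two questions remain after (1).

1. **Predictions.** A prediction is a maximum over $C$ scores, so a single inaccurate class vector can affect every example. Is the recovered classifier as accurate as the projected classifier from which it is built?
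2. **Individual classes.** With a one-versus-all loss, the argument of [13] applies to each class separately and bounds all their relative errors at once. The softmax couples the classes. Does a similar guarantee survive?

### 1.4 Our Contributions

All results concern fixed features and one recovery step. The lower bounds are worst-case statements for data-independent projections, with $C$ large and $m$ at most a small constant times $d$.

1. We prove that retaining the confident training predictions requires $m=\Omega(Kr\sqrt C)$ for every oblivious subspace embedding (Theorem 1). Here $K\log C$ bounds the optimal class norms, $K$ ranges from a large constant to $\sqrt C$, and $\log C\lesssim r\le C^2$.
2. We prove a matching upper bound. We also show that the projected classifier needs only $m=O(r)$ for the same goal, and that recovery with a norm cap needs only $m=O(rK^2\log^2C)$ (Theorem 2).
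3. We determine the minimax recovery error in every $\ell_p$ norm across classes, for $r,m\ge9$, over all rules that compute dual variables from the projected data (Theorem 3). The case $p=2$ is the only one in which $C$ does not appear.

## 2 Main Results

We first fix the setting, then state the theorems, and then describe the construction behind the lower bounds. The proofs of the theorems and of Lemma 1 are in the supplement.

### 2.1 The Projected and Recovered Classifiers

A data set consists of features $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ with $\|x_i\|\le1$ and labels $y_i\in\{1,\dots,C\}$. Let $\mathcal L(W)=\sum_i\ell_{y_i}(W^\top x_i)$, where $\ell_y(o)=\log\sum_ce^{o_c}-o_y$. For $\lambda>0$ and $R\in\mathbb R^{d\times m}$, the optimal, projected and recovered classifiers are

$$\begin{aligned}
W^*&=\arg\min_W\ \tfrac\lambda2\|W\|_F^2+\mathcal L(W),\\
\widehat W&=\arg\min_Z\ \tfrac\lambda2\|Z\|_F^2+\mathcal L(RZ),\qquad
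\widetilde W=-\tfrac1\lambda\nabla\mathcal L(R\widehat W).
\end{aligned}\tag{2}$$

Their columns are $w_c^*,\widehat w_c,\widetilde w_c$. We call $R$ *Gaussian* if its entries are independent $N(0,1/m)$ variables. Logarithms are natural, and $O(\cdot)$, $\lesssim$, $\asymp$ hide absolute constants.

Let $U\in\mathbb R^{d\times r}$ be an isometry whose range contains the data, and put $S=U^\top RR^\top U$. We write the data, $W^*$ and $\widetilde W$ in the coordinates given by $U$. For $M\succ0$, define

$$V(M)=\arg\min_{V\in\mathbb R^{r\times C}}\ \tfrac\lambda2\langle V,MV\rangle+\mathcal L(V).\tag{3}$$

The optimality condition in (2) reads $\widehat W=R^\top\widetilde W$. This gives the following form of the duality relations in [12,13].

**Proposition 1.** *The projected classifier has scores $V^\top x_i$, where $V=S\widetilde W$ and $\lambda\widetilde W=-\nabla\mathcal L(V)$. If $S$ is invertible and $M=S^{-1}$, then $V=V(M)$ and $\widetilde W=MV(M)$. Also $W^*=V(I)$.*

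We use the following fact [2, Theorem II.13]. For $N\ge r$, the singular values of an $N\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$. For Gaussian $R$, it follows with the same probability that

$$\|S-I\|\le3(\sqrt r+t)/\sqrt m,\qquad\text{provided }\sqrt r+t\le\sqrt m.\tag{4}$$

### 2.2 Recovering the Predictions

A data set has *scale $K$* if $\max_c\|w_c^*\|\le K\log C$. An example is *confident* if $W^*$ gives its label probability at least $1-1/C$. Confident examples require class norms of order $\log C$, so constant $K$ is the smallest scale of interest. Ties count as classification errors.

A random matrix $R$ is an *$(r,\delta)$-embedding* if, for every fixed isometry $U\in\mathbb R^{d\times r}$, we have $\frac12I\preceq S\preceq2I$ with probability at least $1-\delta$.

**Theorem 1.** *For every $\delta\in(0,1/3)$ there are $C_\delta,K_\delta,c_\delta>0$ with the following property. Let $C\ge C_\delta$, $1500\log C\le r\le C^2$, $K_\delta\le K\le\sqrt C$, and*

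$$r\le m\le\min\{d/4,\ c_\delta Kr\sqrt C\}.$$

*For every $(r,\delta)$-embedding $R$, there is a data set of rank at most $r$ and scale $K$, with $\lambda=1$ and $n=C^{O(1)}$, such that:*

*(a) the class sizes agree within a factor $1+8/C^2$, and all but a fraction $8/C^3$ of the examples are confident;*

*(b) with probability at least $1-2\delta$, $\widetilde W$ misclassifies at least $(1-\delta)n$ confident examples. If $m\le c_\delta r\sqrt C$, it gives that many examples the same wrong label.*

The next theorem matches this bound and also gives a remedy. In *capped recovery* we put $\rho=K\log C$ and add the constraints $\frac12\|\widehat w_c\|^2\le2\rho^2$ to the projected problem. If $\mu_c\ge0$ are their Lagrange multipliers, we output

$$\widetilde w_c=-\nabla_c\mathcal L(R\widehat W)/(\lambda+\mu_c),$$

where $\nabla_c$ denotes column $c$ of the gradient. Norm caps themselves are a standard regularizer [8].

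**Theorem 2.** *Let $\lambda>0$ and $\|S-I\|\le\epsilon\le1/2$. Then*

*(a) $\|\widetilde W-W^*\|_F\le2\epsilon\|W^*\|_F$.*

*If moreover $C\ge30$ and the data have scale $K\in[1,\sqrt C]$, then:*

*(b) the projected classifier misclassifies at most $8\epsilon^2n$ confident examples;*

*(c) if $\epsilon^2\le1/(100K\sqrt C)$, then $\widetilde W$ misclassifies at most $C^{-1/4}n$ confident examples;*

*(d) capped recovery satisfies (a), and if $\epsilon\le1/(6K\log C)$ it misclassifies at most $22\epsilon^2n$ confident examples.*

**Remarks:** Part (a) is the argument of [12,13]. By (4), part (c) applies to a Gaussian projection with $m=O(Kr\sqrt C)$. Thus Theorem 1 is tight in $K$, $r$ and $C$, with no logarithmic gap. Taking $K=K_\delta$ and combining the two theorems gives the following separation.

**Corollary 1.** *Fix $\delta\in(0,1/3)$. Let $C$ be large, $1500\log C\le r\le C^2$, $m=\lfloor c_\delta r\sqrt C\rfloor$ and $d\ge4m$, and let $R$ be Gaussian. On some data set of rank at most $r$, the following hold together with probability at least $1-3\delta$:*

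- *the projected classifier has training error $O_\delta(C^{-1/2})$;*
- *$\|\widetilde W-W^*\|_F=O_\delta(C^{-1/4})\|W^*\|_F$;*
- *the recovered classifier has training error at least $1-\delta$.*

### 2.3 Recovering Every Class

Let $\|W\|_{2,p}$ be the $\ell_p$ norm of $(\|w_1\|,\dots,\|w_C\|)$. An *oblivious dual recovery scheme* draws $R\in\mathbb R^{d\times m}$ from any data-independent distribution. It computes $\Theta\in\mathbb R^{n\times C}$ from $(R,R^\top X,y,\lambda)$ by any measurable, possibly randomized, rule, and outputs $X\Theta$. This covers (2) and capped recovery. It also covers any other first-stage loss, regularizer or stopping rule, and class-dependent projection sizes drawn from $m$ projected coordinates.

**Theorem 3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $p\in[1,\infty]$, $C\ge C_0$, $r,m\ge9$ and $d\ge C_0m$. For every oblivious dual recovery scheme there is a data set of rank at most $r$, with $\lambda=1$ and $W^*\ne0$, on which*

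$$\frac{\|X\Theta-W^*\|_{2,p}}{\|W^*\|_{2,p}}\ \ge\ c_0\min\Big\{1,\ C^{|1/2-1/p|}\sqrt{r/m}\Big\}\tag{5}$$

*with probability at least $0.9$. Conversely, one scheme attains this order of error with probability at least $0.9$ on every data set of rank at most $r$.*

**Remarks:** For small $\epsilon$ and large $d$, relative error $\epsilon$ therefore takes $m=\Theta(rC^{|1-2/p|}/\epsilon^2)$. At $p=2$ this is the familiar order from [6,7]. Recovering every class vector to within $\epsilon\max_c\|w_c^*\|$ takes $\Theta(rC/\epsilon^2)$ projections, even at rank nine. With a one-versus-all loss, $O(r/\epsilon^2)$ suffice.

### 2.4 Building a Lever from the Softmax Loss

Let $C\ge8$. Take an orthogonal decomposition $\mathbb R^r=\mathcal H\oplus\operatorname{ran}A\oplus\operatorname{ran}B$, where $A,B\in\mathbb R^{r\times s}$ are isometries. Classes 1 and 2 are *pivots*, classes 3 and 4 are *levers*, and the others are *ordinary*.

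Fix $b\in\mathbb R^C$ that vanishes on the first four classes, has entries in $\{-1,1,2\}$ elsewhere, and sums to zero. Put

$$g=e_1-e_2,\qquad k=\sqrt C(e_4-e_3),\qquad h=b+k,\qquad \mathcal T(t)=At\,h^\top+Bt\,g^\top\quad(t\in\mathbb R^s).$$

The motion $\mathcal T(t)$ moves each ordinary class by about $\|t\|$ and each lever by $\sqrt C\|t\|$. The two groups contribute comparably to the Frobenius norm, since $\|b\|^2\in[C/2,4C]$ and $\|k\|^2=2C$.

Let $W^\circ\in\mathbb R^{r\times C}$ have columns in $\mathcal H$ that sum to zero. Let $Q\ge\max\{100,C,r,\|W^\circ\|_F\}$ be an integer, and put $\Gamma=22\log Q$. We call $W^\circ$ a *$Q$-teacher* if, for all classes $j\ne c$, there is $x_{jc}\in\mathcal H$ with $\|x_{jc}\|\le1/2$ at which $j$ and $c$ tie and lead all other classes by at least $\Gamma$. An example $(x,y)$ is *easy* if $x\in\mathcal H$, $\|x\|\le1$, and $y$ leads all other classes by at least $\Gamma$ under $W^\circ$.

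**Lemma 1 (Lever).** *Let $\lambda=1$. For every $Q$-teacher there is a set of at most $8Q^{16}$ examples, with feature norms at most $0.51$, that has the following property, also after adding up to $Q^{18}$ easy examples. Whenever $\frac12I\preceq M\preceq2I$, there is $\bar t\in\mathbb R^s$ with*

$$\|V(M)-W^\circ-\mathcal T(\bar t)\|_F\le\frac1Q,\qquad \|\bar t-t_0\|\le\frac{4\|t_0\|+2\|W^\circ g\|}{C},\tag{6}$$

*where $t_0=-(A^\top MA)^{-1}A^\top MW^\circ h/\|h\|^2$. In particular, $\|W^*-W^\circ\|_F\le1/Q$.*

**Remarks:** The examples constrain the direction in which the difference of two class vectors may change. This idea comes from parallel redrawings in rigidity theory [10].

The lemma explains both exponents. A projection with distortion $\epsilon\approx\sqrt{r/m}$ moves the ordinary classes by a relative amount $\epsilon$, so the levers move by $\epsilon\sqrt C$. This motion is orthogonal to the easy examples and leaves their projected scores unchanged. Recovery then multiplies by $S^{-1}$, which returns a fraction $\epsilon$ of the motion to the scores. The resulting term has size $\epsilon^2\sqrt C$ and, as the proof shows, a fixed sign.

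## 3 Conclusion

The absence of $C$ from (1) is special to the Frobenius norm. In the regimes above, standard dual recovery pays a factor $\sqrt C$ in the projection size to retain predictions, and a norm cap reduces this factor to $\log^2C$ at constant scale. Every oblivious dual recovery scheme pays a factor $C$ to recover each class.

Our instances are ill-conditioned and contain some conflicting labels. Their sample sizes are very large, and we have not optimized them or the constants. The results therefore limit what can be guaranteed and do not predict behavior on a given benchmark. They do not cover fine-tuning after recovery, which the experiments in [12] use. They also do not cover data-dependent projections: projecting onto the span of the data is exact with $m=r$.

## References

1. Chen, Z., Zheng, L., Liu, P., Zhou, Z., Zhou, D.X.: Metric-dependent scaling laws for sketched multiclass softmax regression. arXiv:2611.31995 (2026)
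2. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1 (2001)
3. Dexter, G., Khanna, R., Raheel, J., Drineas, P.: Feature space sketching for logistic regression. arXiv:2303.14284 (2023)
4. Gale, D.: Neighborly and cyclic polytopes. In: Proceedings of Symposia in Pure Mathematics, vol. 7 (1963)
5. Lacotte, J., Pilanci, M.: Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054 (2020)
6. Nelson, J., Nguyen, H.L.: Lower bounds for oblivious subspace embeddings. In: ICALP (2014)
7. Price, E., Song, Z., Woodruff, D.P.: Fast regression with an $\ell_\infty$ guarantee. In: ICALP (2017)
8. Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I., Salakhutdinov, R.: Dropout: A simple way to prevent neural networks from overfitting. JMLR 15 (2014)
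9. Wang, J., Lee, J.D., Mahdavi, M., Kolar, M., Srebro, N.: Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. arXiv:1610.03045 (2016)
10. Whiteley, W.: Some matroids from discrete applied geometry. In: Matroid Theory, Contemporary Mathematics, vol. 197 (1996)
11. Yang, T., Zhang, L., Jin, R., Zhu, S.: Theory of dual-sparse regularized randomized reduction. In: ICML (2015)
12. Yuan, Z., Guo, Z., Yu, X., Wang, X., Yang, T.: Accelerating deep learning with millions of classes. In: ECCV (2020)
13. Zhang, L., Mahdavi, M., Jin, R., Yang, T., Zhu, S.: Recovering the optimal solution by dual random projection. In: COLT (2013)

# Supplement

## A Proof of Lemma 1

**Rigidity.** Column $c$ of $\mathcal T(t)$ is $T_ct$, where $T_c=h_cA+g_cB$. Call $(j,c)$ an *edge* if $j\in\{1,2\}$ and $c>j$. Let $\Pi_{jc}$ be the orthogonal projector onto the complement of $\operatorname{ran}(T_j-T_c)$. For a matrix $D$ whose columns $D_c$ sum to zero, let $\nu$ be the maximum of $\|\Pi_{jc}(D_j-D_c)\|$ over all edges. We claim that

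$$\min_t\|D-\mathcal T(t)\|_F\le6C\nu.\tag{7}$$

Subtracting $\mathcal T(t)$ changes neither $\nu$ nor the column sum. Taking $t=B^\top(D_1-D_2)/2$, we may therefore assume $\|D_1-D_2\|\le\nu$.

For $c\ge3$, the vector $f=D_c-D_1$ is within $\nu$ of $\operatorname{ran}(h_cA-B)$ and within $2\nu$ of $\operatorname{ran}(h_cA+B)$. So its component in $\mathcal H$ has norm at most $\nu$. Since $|h_c|\ge1$, we also have

$$\|(A^\top+h_cB^\top)f\|\le\sqrt2|h_c|\nu,\qquad\|(A^\top-h_cB^\top)f\|\le2\sqrt2|h_c|\nu.$$

Adding and subtracting gives $\|A^\top f\|\le2.2|h_c|\nu$ and $\|B^\top f\|\le2.2\nu$. Hence $\|f\|\le6\sqrt C\nu$. Because the columns sum to zero, $\|D\|_F^2\le\sum_c\|D_c-D_1\|^2$, which proves (7).

**The examples.** Fix an edge $(j,c)$. We have $\|w_j^\circ-w_c^\circ\|\le2Q$. Evaluating the scores at $x_{jc'}$ for a third class $c'$ shows that $\|w_j^\circ-w_c^\circ\|\ge1$. Choose an orthonormal basis $(f_l)$ of $\operatorname{ran}\Pi_{jc}\supseteq\mathcal H$ with $f_1$ parallel to $w_j^\circ-w_c^\circ$. Set

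$$\theta=\log\frac{Q^2+1}{Q^2-1},\qquad\tau=\frac{\theta}{\|w_j^\circ-w_c^\circ\|}\in[Q^{-3},3Q^{-2}].$$

At each point $x_{jc}\pm\tau f_l$, the teacher's log-odds of $j$ against $c$ are $0$ or $\pm\theta$. Include $N=2Q^{14}$ copies of the point, labeled $j$ and $c$ in exactly these odds. The counts are integers. Over all edges there are at most $2C\cdot2r\cdot N\le8Q^{16}$ examples, each of norm at most $0.51$.

**Locating the minimizer.** Let $\bar V=W^\circ+\mathcal T(\bar t)$ minimize $\langle V,MV\rangle$ among matrices of the form $W^\circ+\mathcal T(t)$. Then $M\bar V$ is orthogonal to every $\mathcal T(t)$. Comparison with $t=0$ gives $\|\bar V\|_F\le2Q$, so $\|M\bar V\|_F\le4Q$.

Write $\mathcal L=\mathcal L_0+\mathcal L_1$, where $\mathcal L_0$ is the sum, over the edge examples, of the two-class logistic loss for $j$ against $c$. The remainder $\mathcal L_1$ includes the easy examples and is nonnegative everywhere.

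The matrices $\bar V$ and $W^\circ$ give the same scores on $\mathcal H$, and the offsets $\pm\tau f_l$ change a score of $\bar V$ by at most $2Q\tau\le0.06$. There are at most $2Q^{18}$ examples in total, so

$$\mathcal L_1(\bar V)\le2Q^{18}\cdot Ce^{-\Gamma+0.12}\le4Q^{-3}.$$

Every point of edge $(j,c)$ is orthogonal to $(T_j-T_c)\bar t$. Hence $\bar V$ reproduces the empirical odds at each such point, and $\nabla\mathcal L_0(\bar V)=0$.

Now let $D$ have zero column sum and $\|D\|_F=1/Q$. On the segment from $\bar V$ to $\bar V+D$, the two-class log-odds stay in $[-0.1,0.1]$, where the logistic loss has second derivative at least $1/5$. Using only an edge that attains $\nu$,

$$\mathcal L_0(\bar V+D)-\mathcal L_0(\bar V)\ge\frac N{10}\sum_{l,\pm}\langle x_{jc}\pm\tau f_l,D_j-D_c\rangle^2\ge\frac{N\tau^2\nu^2}5\ge\frac25Q^8\nu^2.$$

By (7), $|\langle M\bar V,D\rangle|\le24Q^2\nu$. The objective $F$ of (3) therefore satisfies

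$$\begin{aligned}
F(\bar V+D)-F(\bar V)&\ge\tfrac14Q^{-2}-24Q^2\nu+\tfrac25Q^8\nu^2-4Q^{-3}\\
&\ge\tfrac14Q^{-2}-360Q^{-4}-4Q^{-3}>0.
\end{aligned}$$

The columns of $V(M)=-M^{-1}\nabla\mathcal L(V(M))$ sum to zero, because those of the gradient do. Convexity now gives $\|V(M)-\bar V\|_F\le1/Q$.

Finally, $h\perp g$ and $\|g\|^2=2$, so the normal equations for $\bar t$ give

$$\big(\|h\|^2A^\top MA+2B^\top MB\big)(\bar t-t_0)=-2B^\top MBt_0-B^\top MW^\circ g.$$

The matrix on the left is at least $CI$, which proves the second bound in (6). For $M=I$, both $t_0$ and the right side vanish, so $\bar t=0$. ∎

## B Proof of Theorem 1

As in [6,7], we place the data in a random subspace. We first need lower bounds on the distortion that any projection produces there.

**Lemma 2.** *Fix $R\in\mathbb R^{d\times m}$ with $r\le m\le d/4$, and let $U$ be a uniformly random isometry. Let $\mathcal G$ be the event $\frac12I\preceq S\preceq2I$. On $\mathcal G$, put*

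$$M=S^{-1},\qquad E=M-\tfrac1r(\operatorname{tr}M)I,\qquad\omega^2=\|E\|_F^2/r.$$

*(i) $\Pr[\mathcal G\text{ and }\omega^2<r/(1024m)]=o(1)$.*

*(ii) On $\mathcal G$, given the spectrum of $S$, we have $\mathbb E\|E\xi\|^2=\omega^2\|\xi\|^2$ for every fixed $\xi$.*

*(iii) If $s=\lfloor r/3\rfloor$, $v\in\mathcal H$ is a fixed unit vector and $\sigma>0$ is fixed, then $\Pr[\mathcal G\text{ and }\|A^\top Ev\|<\sigma\omega]\le7\sigma+o(1)$.*

*The $o(1)$ terms tend to zero as $r\to\infty$, uniformly in $R,m,d$.*

*Proof.* The squared projection of a uniform unit vector in $\mathbb R^N$ onto a fixed $l$-dimensional subspace has mean $l/N$ and variance at most $2l/N^2$. Its ratio to its mean therefore tends to one in probability as $l\to\infty$. We use this three times.

(i) Let $u_1$ be the first column of $U$, and let $\Pi$ be a rank-$m$ orthogonal projector whose range contains that of $R$. With probability $1-o(1)$, $\|\Pi u_1\|^2\le2m/d$. Since $S_{11}=\langle\Pi u_1,RR^\top u_1\rangle$, Cauchy–Schwarz shows that $\psi=RR^\top u_1-S_{11}u_1$ then satisfies

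$$\|\psi\|^2=\|RR^\top u_1\|^2-S_{11}^2\ge S_{11}^2\Big(\frac d{2m}-1\Big)\ge S_{11}^2\frac d{4m}.$$

Given $u_1$, the other columns span a uniform $(r-1)$-dimensional subspace of $u_1^\perp$, and $\psi\in u_1^\perp$. So with probability $1-o(1)$,

$$\sum_{j\ne1}S_{j1}^2\ge\frac r{2d}\|\psi\|^2\ge S_{11}^2\frac r{8m}.$$

By symmetry and Markov's inequality, the corresponding bound holds for at least half of the columns with probability $1-o(1)$. On $\mathcal G$, the variance of the eigenvalues of $S$, which equals $\frac1r\|S-\frac1r(\operatorname{tr}S)I\|_F^2$, is then at least $r/(64m)$. On $[1/2,2]$ we have $|1/x-1/y|\ge|x-y|/4$. So the variance $\omega^2$ of the eigenvalues of $M$ is at least $r/(1024m)$.

(ii) Given the spectrum, the law of $E$ is invariant under orthogonal conjugation. Hence $\mathbb EE^2=\omega^2I$.

(iii) Condition on a spectrum in $\mathcal G$ with $\omega>0$, and let $\varepsilon_j$ be the eigenvalues of $E$. Then $\|Ev\|^2$ has the law of $\sum_j\varepsilon_j^2\zeta_j^2/\|\zeta\|^2$, where $\zeta$ is standard Gaussian. For weights $\pi_j\ge0$ summing to one, the exponential Markov inequality gives

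$$\Pr\Big[\sum_j\pi_j\zeta_j^2\le t\Big]\le e^{1/2}\prod_j(1+\pi_j/t)^{-1/2}\le\sqrt{et}.$$

Take $t=16\sigma^2$, and use that $\|\zeta\|^2\le2r$ with probability $1-o(1)$. Then $\|Ev\|^2\ge8\sigma^2\omega^2$, except with probability $7\sigma+o(1)$.

Since $E$ is traceless, $\mathbb E\langle v,Ev\rangle^2=2\omega^2/(r+2)$. Outside a further event of probability $o(1)$, the component of $Ev$ in $v^\perp$ thus has squared norm at least $4\sigma^2\omega^2$. Its direction is uniform in $v^\perp$. So $\operatorname{ran}A$ captures at least a quarter of this squared norm with probability $1-o(1)$. ∎

**The instance.** Put

$$\sigma=\delta/28,\quad\eta=\sigma\delta/128,\quad K_\delta=880/\eta,\quad\beta=\tfrac13K\log C,\quad Q=C^2,\quad s=\lfloor r/3\rfloor.$$

Then $\Gamma=44\log C\le0.15\eta\beta$. Throughout, $C$ is sufficiently large in terms of $\delta$.

Fix a unit vector $u\in\mathcal H$. The space $\mathcal H\cap u^\perp$ has dimension at least $400\log C$. By Hoeffding's inequality for random sign vectors and a union bound, it contains unit vectors $z_1,\dots,z_C$ with $|\langle z_j,z_c\rangle|\le0.1$ for $j\ne c$. After changing the signs of some $z_c$, we may assume $\|\sum_ch_cz_c\|\le\|h\|$, since random signs give equality in mean square.

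Obtain $W^\circ$ by subtracting the mean from the vectors $\beta(z_c+\eta b_cu/20)$. Centering does not change score differences. We have $\|w_c^\circ\|\le2.1\beta$ and $\|W^\circ\|_F\le Q$. At $x_{jc}=(z_j+z_c)/4$, classes $j$ and $c$ tie and lead by at least $0.175\beta\ge\Gamma$. So $W^\circ$ is a $Q$-teacher.

For each class define

$$x_c=\tfrac12(u+\eta z_c+\eta_cz_3),\qquad\eta_c\in[0,2\eta],\quad\eta_3=0.$$

Before centering, and in units of $\eta\beta/2$, class $c$ scores between $0.7$ and $1.3$ at $x_c$, and every class other than $c$ and $3$ scores at most $0.4$. For $c\ne3$, class 3 scores at most $0.1$ when $\eta_c=0$ and at least $1.9$ when $\eta_c=2\eta$. By continuity, choose $\eta_c$ so that $c$ leads class 3 by exactly $\Gamma$. Every $(x_c,c)$ is then easy.

Add $Q^{17}$ copies of each $(x_c,c)$ to the examples of Lemma 1. Since $\|W^*-W^\circ\|_F\le1/Q$, the data have scale $K$ and every easy example is confident. This proves (a).

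**A good event.** Embed these data in $\mathbb R^d$ by a uniformly random isometry $U$, independent of $R$. Then $\Pr[\mathcal G]\ge1-\delta$. Write

$$\frac{W^\circ h}{\|h\|^2}=\frac{\beta}{\|h\|^2}\Big(\sum_ch_cz_c+\frac{\eta\|b\|^2}{20}u\Big)=\alpha v,\qquad\alpha>0,\ \|v\|=1.$$

Then $v\in\mathcal H$, $\alpha\asymp\eta\beta$ and $\|v-u\|\le\eta$. So $\xi_c=2x_c-v$ lies in $\mathcal H$ and has norm at most $4\eta$.

Call $c$ *good* if $\|E\xi_c\|\le16\eta\omega/\delta=\sigma\omega/8$ and $\|Ex_c\|\le4\omega/\delta$. By Lemma 2(ii) and Markov's inequality, given $\mathcal G$ each class is bad with probability at most $\delta^2/8$. So more than $\delta C/2$ classes are bad with probability at most $\delta/4$. Adding the failure probabilities in Lemma 2(i) and (iii), the following hold together with probability at least $1-2\delta$:

$$\mathcal G,\qquad\omega^2\ge\frac r{1024m},\qquad\chi:=\|A^\top Ev\|\ge\sigma\omega,\qquad\text{at most }\delta C/2\text{ classes are bad}.\tag{8}$$

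By averaging, we may fix a $U$ for which (8) has probability at least $1-2\delta$ over $R$. Assume (8) from now on.

**The recovered scores.** Let $c\ge5$ be good, and put $\Lambda_c=-x_c^\top MAt_0$. The maps $A^\top M$ and $A^\top E$ agree on $\mathcal H$. Therefore

$$\Lambda_c=\frac\alpha2\big\langle A^\top E(v+\xi_c),\,(A^\top MA)^{-1}A^\top Ev\big\rangle
\ge\frac\alpha2\Big(\frac{\chi^2}2-2\chi\|E\xi_c\|\Big)\ge\frac{\alpha\chi^2}8\ge\kappa\beta\omega^2,\tag{9}$$

where $\kappa>0$ depends only on $\delta$.

We have $\|t_0\|=O(\beta)$, so (6) gives $\|\bar t-t_0\|=O(\beta/C)$. Also $|h_j|\le\sqrt C$ and $\beta/\sqrt C\le\log C$. By Proposition 1 and (6), for every $j\ge3$,

$$\langle x_c,\widetilde w_j\rangle=x_c^\top Mw_j^\circ-h_j\Lambda_c+O(\log C).\tag{10}$$

Since $c$ leads class 3 by exactly $\Gamma$ under $W^\circ$,

$$x_c^\top M(w_3^\circ-w_c^\circ)=-\tfrac1r(\operatorname{tr}M)\Gamma+\langle Ex_c,w_3^\circ-w_c^\circ\rangle\ge-2\Gamma-12\beta\omega/\delta.$$

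With $h_3=-\sqrt C$ and $h_c\ge-1$, we obtain

$$\langle x_c,\widetilde w_3-\widetilde w_c\rangle\ge\tfrac12\kappa\beta\sqrt C\,\omega^2-12\beta\omega/\delta-O(\log C).\tag{11}$$

By (8), $m\le c_\delta Kr\sqrt C$ and $K\le\sqrt C$,

$$\sqrt C\,\omega\ge\frac1{32\sqrt{c_\delta}},\qquad\beta\sqrt C\,\omega^2\ge\frac{\log C}{3072\,c_\delta}.$$

For sufficiently small $c_\delta$, the first term of (11) exceeds the other two together. Every copy of $x_c$ is then misclassified. This applies to at least $(1-\delta/2)C-4$ classes, and hence to at least $(1-\delta)n$ confident examples.

Suppose finally that $m\le c_\delta r\sqrt C$. By (8), (9) and (10), class 3 scores at least $\kappa\beta/(1024c_\delta)-O(\beta)$ at $x_c$. Class 4 scores at most $O(\beta)$, because $h_4\Lambda_c\ge0$. Every other class has $\|\widetilde w_j\|=O(\beta)$ by (6). For sufficiently small $c_\delta$, all these examples receive label 3. ∎

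## C Proof of Theorem 2

We treat both recovery methods together, setting $\mu_c=0$ when there is no cap. In both cases the optimality conditions give $\widehat w_c=R^\top\widetilde w_c$. Thus $V=S\widetilde W$ gives the projected scores, and $\nabla_c\mathcal L(V)=-(\lambda+\mu_c)\widetilde w_c$.

Let $\Delta=\widetilde W-W^*$. Let $\widehat p_i$ and $p_i$ be the distributions predicted at $x_i$ by $V$ and $W^*$. Then

$$J:=\langle\nabla\mathcal L(V)-\nabla\mathcal L(W^*),V-W^*\rangle=\sum_i\big[\mathrm{KL}(\widehat p_i\|p_i)+\mathrm{KL}(p_i\|\widehat p_i)\big]\ge0.$$

Under the cap, $\langle\widetilde w_c,v_c\rangle=\|\widehat w_c\|^2\le4\rho^2$, with equality if $\mu_c>0$. Since $S\succeq I/2$, this gives $\|\widetilde w_c\|\le3\rho$. Hence $\mu_c\langle\widetilde w_c,v_c-w_c^*\rangle\ge0$ for every $c$. For both methods it follows that

$$J\le-\lambda\langle\Delta,S\Delta+(S-I)W^*\rangle\le\lambda\Big(\epsilon\|\Delta\|_F\|W^*\|_F-\tfrac12\|\Delta\|_F^2\Big).$$

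As $J\ge0$, this proves (a) for both methods. Maximizing over $\|\Delta\|_F$ and using $\frac\lambda2\|W^*\|_F^2\le\mathcal L(0)$ gives

$$J\le\epsilon^2n\log C.\tag{12}$$

Suppose that a confident example has $1-\widehat p_{i,y_i}\ge q$, where $q\ge C^{-1/2}$. Merging all wrong labels cannot increase KL divergence. So this example contributes at least $(q-1/C)\log(qC)\ge\frac q4\log C$ to $J$. By (12), there are at most $4\epsilon^2n/q$ such examples.

Consider any classifier whose scores differ from those of $V$ by at most $\Lambda$. If it misclassifies example $i$, some wrong class $c$ has $\widehat p_{i,c}\ge e^{-2\Lambda}\widehat p_{i,y_i}$. Then $1-\widehat p_{i,y_i}\ge e^{-2\Lambda}/2$. Its number of errors on confident examples is therefore at most

$$8\epsilon^2e^{2\Lambda}n,\qquad\text{provided }2e^{2\Lambda}\le\sqrt C.\tag{13}$$

Taking $\Lambda=0$ proves (b). For a recovered classifier we may take $\Lambda=\epsilon\max_c\|\widetilde w_c\|$. Without the cap, (a) and the hypothesis of (c) give

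$$\Lambda\le\epsilon(1+2\epsilon\sqrt C)K\log C\le0.12\log C.$$

So $e^{2\Lambda}\le C^{1/4}$, and (13) proves (c). With the cap, $\Lambda\le3\epsilon\rho\le1/2$, and (13) proves (d). ∎

## D Proof of Theorem 3

Put $\Phi=C^{|1/2-1/p|}$.

**Upper bound.** Comparing the $\ell_p$ and $\ell_2$ norms on $\mathbb R^C$ shows that the relative $(2,p)$ error is at most $\Phi$ times the relative Frobenius error. If $m\ge200\Phi^2r$, use Gaussian dual recovery and apply Theorem 2(a) and (4) with $t=4$. Otherwise output zero.

For the lower bound we may assume $r\le m$, since replacing $r$ by $\min\{r,m\}$ does not change the right side of (5). Write $\epsilon=\sqrt{r/m}\le1$.

**The instance.** Take $s=\lfloor(r-5)/2\rfloor\ge2$, so that $\dim\mathcal H\ge5$. Fix a unit vector $u\in\mathcal H$. In a four-dimensional subspace of $\mathcal H\cap u^\perp$, take the classical neighborly configuration [4]

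$$z_c=(\cos\phi_c,\ \sin\phi_c,\ \cos2\phi_c,\ \sin2\phi_c),\qquad\phi_c=2\pi c/C.$$

These vectors sum to zero. The function $-(1-\cos(\phi-\phi_j))(1-\cos(\phi-\phi_c))$ is a trigonometric polynomial of degree two, and it is maximal exactly at $\phi_j$ and $\phi_c$. Its coefficients give a direction in which $z_j$ and $z_c$ tie and strictly lead the other vectors.

Let $(a,a')=(b,k)$ if $p\ge2$, and $(a,a')=(k,b)$ otherwise. Then

$$\|a'\|_p/\|a\|_p\asymp\Phi,\qquad\vartheta:=\|a\|^2/\|h\|^2\in[1/5,4/5].$$

For all large $Q$, the matrix $W^\circ=Q^{1/4}(z_1,\dots,z_C)+Q^{1/2}ua^\top$ is a $Q$-teacher. Let $X_0$ be the feature matrix from Lemma 1, with no easy examples.

**A random embedding.** Let $U_0\in\mathbb R^{d\times r}$ be a uniformly random isometry, and let $P$ be the orthogonal projector onto $U_0(u^\perp)$. Given $U_0$, draw independently

$$\gamma\sim N\big(0,I_s/(10^4m)\big),\qquad\xi\sim N\big(0,(I-P)/d\big).$$

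Let $U$ agree with $U_0$ on $u^\perp$, and set $Uu=U_0A\gamma+\xi$. The features are $X=UX_0$.

Call $U$ *regular* if $\|\gamma\|\le\epsilon/10$ and $|\|\xi\|^2-1|\le0.1$. By the Markov and Chebyshev inequalities, this has probability at least $0.98$ when $C_0$ is large. For regular $U$ we have $\|U^\top U-I\|\le0.21$, so the features lie in the unit ball. On other inputs, extend the scheme arbitrarily if it is undefined.

For regular $U$, put $M=(U^\top U)^{-1}$. Substituting $W=UMV$ turns the full problem in (2) into (3). Hence $W^*=UZ^*$ with $Z^*=MV(M)$. Since $U(u-A\gamma)=\xi$ and $U^\top\xi=\|\xi\|^2u$, we also have

$$A^\top Mu=-\gamma/\|\xi\|^2.$$

Below, $o(1)$ refers to $Q\to\infty$ with the other parameters fixed, uniformly over regular $U$. Lemma 1 gives

$$Z^*/\sqrt Q=M\big(ua^\top+\mathcal T(t)\big)+o(1),\qquad t=\frac{\vartheta}{\|\xi\|^2}(A^\top MA)^{-1}\gamma+O(\epsilon/C).$$

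The vectors $a,a',g$ have disjoint supports, and $h=a+a'$. For large $Q$ it follows that $Z^*\ne0$ and

$$\|Z^*\|_{2,p}\lesssim\sqrt Q\big(\|a\|_p+\epsilon\|a'\|_p\big),\qquad
\frac{A^\top Z^*a'}{\sqrt Q\,\|a'\|^2}=\frac{\vartheta\gamma}{\|\xi\|^2}+O(\epsilon/C).\tag{14}$$

**The scheme cannot locate $\gamma$.** Fix $R$ and the private randomness of the scheme. Let $\Pi\in\mathbb R^{m\times d}$ have orthonormal rows whose span contains $\operatorname{ran}R$. The output is $UZ$ with $Z=X_0\Theta$, and $Z$ is determined by $U_0$ and the observation

$$\Pi Uu=\Pi U_0A\gamma+\Pi\xi.$$

Represent $U_0$ as $G(G^\top G)^{-1/2}$, where $G$ is a $d\times r$ standard Gaussian matrix. By the singular value bound in Section 2.1, with probability at least $0.99$ we have $\|\Pi G\|\le4\sqrt m$ and $G^\top G\succeq(d/4)I$. Then $\|\Pi U_0\|^2\le64m/d\le1/2$.

For such $U_0$, the noise $\Pi\xi$ has covariance at least $I/(2d)$. The posterior of $\gamma$ is therefore Gaussian, with precision matrix at most

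$$\big(10^4m+2d\|\Pi U_0\|^2\big)I\preceq10128\,m\,I.$$

Choose a line through the origin that contains $A^\top Za'$, as a function of $Z$. Under the posterior, the component of $\gamma$ orthogonal to this line is an $(s-1)$-dimensional Gaussian with covariance at least $I/(10128m)$. Multiplying its maximum density by the volume of a ball shows that its norm is at most $\varrho$ with probability at most

$$\Big(\frac{10128\,e\,m\varrho^2}{s-1}\Big)^{(s-1)/2}.$$

Since $s-1\gtrsim r$ and $s\ge2$, this is at most $0.01$ for $\varrho=c_1\epsilon$, where $c_1>0$ is a small absolute constant.

**Conclusion.** With probability at least $0.96$, $U$ is regular and $\gamma$ is at distance at least $c_1\epsilon$ from the line. For large $C_0$, the second part of (14) then gives

$$\|(Z-Z^*)a'\|\gtrsim\sqrt Q\,\epsilon\,\|a'\|^2.$$

Let $p'$ be the conjugate exponent of $p$. By Hölder's inequality, the left side is at most $\|Z-Z^*\|_{2,p}\|a'\|_{p'}$. The nonzero entries of $a'$ agree in magnitude within a factor two, so $\|a'\|_p\|a'\|_{p'}\le4\|a'\|^2$. Hence $\|Z-Z^*\|_{2,p}\gtrsim\sqrt Q\,\epsilon\|a'\|_p$.

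A regular $U$ preserves norms up to a constant factor. Using the first part of (14),

$$\frac{\|X\Theta-W^*\|_{2,p}}{\|W^*\|_{2,p}}\gtrsim\frac{\epsilon\|a'\|_p}{\|a\|_p+\epsilon\|a'\|_p}\asymp\min\{1,\Phi\epsilon\}.$$

The probability bound holds for every fixed $R$ and every value of the private randomness. By averaging, some fixed regular $U$ gives (5) with probability at least $0.9$ over the randomness of the scheme. ∎
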